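# A Generic Elliptic Diffusion on a Closed Manifold Is Observable Through Every Nonconstant Smooth Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a hidden Markov model whose state is an elliptic diffusion on a closed connected manifold, observed through a function (the sensor) in white noise. We ask which dynamics are observable through *every* nonconstant sensor. For any smooth metric and drift, adding a Baire-generic gradient to the drift makes the model observable through all nonconstant smooth sensors at once. In dimension at least two, a generic conformal change of the metric does the same. For reversible diffusions, the result covers all bounded sensors that are continuous almost everywhere and not almost everywhere constant. In that case the law of the observations also determines the manifold, the dynamics, the sensor and the prior up to isometry, among observable models of the same class. The proofs use the controllable space of the dual control system of Kim and Mehta. Table 1 compares the results with the linear theory.

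## 1. Introduction

The subject of this paper is the observability of a pair $(X,Z)$, where the state $X$ is a diffusion and the observation $Z$ records a function $h$ of the state in white noise. The question is whether the dynamics alone can guarantee observability, whichever nonconstant sensor $h$ is used.

For a linear system of dimension three or more, this never happens (Sec. 2). A deterministic flow that is observable through every nonconstant continuous function is called *universally observable*. McMahon (1987) found an example among horocycle flows, and Byrnes et al. (1987) found topological obstructions. Such flows are special: two equilibria already rule out the property. The generic observability theorems of Aeyels (1981) and Takens (1981) do not address it, because they discard an exceptional set of sensors.

For hidden Markov models, observability was defined by van Handel (2009). Kim and Mehta (2019, 2022) showed that it is dual to the controllability of a backward stochastic differential equation (BSDE), and described the controllable space. They also noted that, on a finite state space, an injective sensor works for every generator (2019, Prop. 3). Our question exchanges the roles of the sensor and the generator. To our knowledge, it has not been studied for diffusions.

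**Table 1.** Dependence of observability on the sensor.

| | Linear system on $\mathbb R^k$, $k\ge3$ | Elliptic diffusion on a closed manifold |
|---|---|---|
| Controllable space | Generated from $H^\top$ by $A^\top$ | Generated from $1$ by the semigroup and multiplication by $h$ |
| Sensors considered | Nonzero linear | Nonconstant smooth; a.e. continuous if reversible |
| Dynamics observable through all of them | None | A residual set (Theorem 1) |
| Minimal realization | Unique up to a change of basis | Unique up to isometry, in the generic reversible case (Theorem 2) |

The paper makes three contributions.

1. We give a condition on the generator alone that implies observability through every nonconstant smooth sensor. In the reversible case it covers bounded, a.e. continuous sensors as well (Proposition 3).
2. We prove that the condition is generic in the drift potential, for every fixed metric and in every dimension. It is also generic in every conformal class in dimension at least two (Theorem 1). This is the main result.
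3. In the reversible case, we show that the same condition makes the observable realization unique, for every such sensor (Theorem 2).

The work closest to the third item is as follows. Gross (2020) reconstructs certain subsets of a known flat torus from their indicator along a Brownian path with rationally independent drift. Helin et al. (2018) recover a manifold from wave data at all points of a known open set. Arendt et al. (2012) recover it from an order isomorphism that intertwines two heat semigroups. In Theorem 2 the manifold and the sensor are unknown, and the data may be the law of one scalar process.

Two ingredients are borrowed. The use of waves to pass from a set to its distance function comes from the boundary control method; see the inflations and eikonals of Belishev (2012). The passage from an algebra of functions to a Riemannian submersion follows an idea of Mendes and Radeschi (2020). The new step is a perturbation that excludes all sensors simultaneously.

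Sec. 2 reviews the linear case and Sec. 3 introduces the model. The main result is in Sec. 4, the reversible case is taken further in Sec. 5, and Sec. 6 concludes. The proofs are in the Appendix.

## 2. Background: Blind sensors in linear systems

**Controllable space:** The system $\dot x=Ax$, $z=Hx$ on $\mathbb R^k$ is observable exactly when the smallest $A^\top$-invariant subspace containing the columns of $H^\top$ is $\mathbb R^k$.

**Blind sensors:** Every real matrix has an invariant subspace of dimension one or two. If $k\ge3$, a nonzero sensor chosen in such a subspace of $A^\top$ fails to observe the system. The same happens for the heat equation with one linear output: an eigenfunction of the Laplacian sees one mode and no other.

**The nonlinear case:** For a hidden Markov model, the controllable space is also closed under multiplication by $h$. On a finite state space it therefore depends only on the partition into level sets of $h$, so there are finitely many sensors to check. On a manifold there is an infinite-dimensional family of them, and a perturbation that repairs one sensor could create another blind one.

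## 3. Problem formulation

### 3.1 Model & notation

The state space $\mathbb S$ is a closed connected smooth manifold of dimension $n\geq1$. The state $X$ has generator
$$
\mathcal Af=\Delta_gf+\langle\nabla\phi+b,\nabla f\rangle_g ,
$$
where the metric $g$, the potential $\phi$ and the vector field $b$ are smooth. The case $b=0$ is called *reversible*. The observation is
$$
Z_t=\int_0^th(X_s)\,ds+W_t,\qquad 0\le t\le T,
$$
where $h:\mathbb S\to\mathbb R^m$ is bounded and Borel, and $W$ is a Wiener process independent of $X$.

The sensor is *regular* if it is continuous at almost every point. The indicator of a set with null boundary is an example. *Nonconstant* means not a.e. equal to a constant.

**Notation:** Set $\rho=e^\phi\,\mathrm{vol}_g$ and $L^2=L^2(\rho)$. The semigroup $P_t=e^{t\mathcal A}$ is analytic on $L^2$ and has a smooth kernel for $t>0$. The adjoint generator is
$$
\mathcal A^*u=\operatorname{div}_\rho(\nabla u-ub).
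$$
A bounded function is identified with the operator of multiplication by it. The distance to a set $E$ is denoted by $d_E$.

### 3.2 Preliminaries

**Definition 1** (van Handel, 2009). The model $(\mathcal A,h)$ is *observable* if distinct laws of $X_0$ give distinct laws of $\{Z_t:0\le t\le T\}$.

The dual control system of Kim and Mehta (2019) is
$$
-dY_t=\big(\mathcal AY_t+h^\top(U_t+V_t)\big)\,dt-V_t^\top dZ_t,\qquad Y_T=c1. \tag{1}
$$
Under their well-posedness assumption, the model is observable exactly when the attainable functions $Y_0$ are dense. We use the $L^2$ form of their description of the controllable space.

**Definition 2.** The *controllable space* $\mathcal C$ is the smallest closed subspace of $L^2$ that contains $1$ and is invariant under all $P_t$ and under $h_1,\dots,h_m$.

A *word* is a function
$$
\omega=P_{s_1}h_{i_1}P_{s_2}h_{i_2}\cdots P_{s_k}h_{i_k}1,\qquad k\ge0,\quad s_j>0 .
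$$
Since $h_i\omega=\lim_{s\downarrow0}P_sh_i\omega$, the words span a dense subspace of $\mathcal C$. For a second model, marked by primes, $\omega'$ is the word with the same indices and times.

The following is a version of the known characterizations. Appendix B.1 includes a proof, because our sensors may be discontinuous.

**Proposition 1.**

(i) Two models with priors $\mu$ and $\mu'$ have the same observation law if and only if $\mu(\omega)=\mu'(\omega')$ for all words.

(ii) A model is observable if and only if $\mathcal C=L^2$.

## 4. Main result: Universal observability

### 4.1 Slabs in the controllable space

The first step replaces an arbitrary sensor by a function with parallel level sets. Unlike sensors, such functions form compact families once their width and one value are fixed.

**Definition 3.** Let $\delta>0$. A $1$-Lipschitz function $r:\mathbb S\to\mathbb R$ is *$\delta$-parallel* if every point of $\{|r|<\delta\}$ lies on a unit-speed geodesic $\gamma:[-2\delta,2\delta]\to\mathbb S$ with $r(\gamma(t))=t$ for all $t$. The open set $\{|r|<\delta\}$ is its *slab*.

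We work under either of two hypotheses:

- **(H1)** $h$ is smooth and nonconstant.
- **(H2)** $b=0$, and $h$ is regular and nonconstant.

The next proposition is proved in Appendix B.2.

**Proposition 2.** Assume (H1) or (H2). There is a parallel function $r$ with nonempty slab such that $\chi(r)\in\mathcal C$ for every continuous $\chi:\mathbb R\to\mathbb R$.

### 4.2 A test that does not involve the sensor

Let $\mathcal E$ be the space of smooth functions $u$ with
$$
\|u\|_{\mathcal E}:=\sup_{j\ge0}\frac{\|(\mathcal A^*)^ju\|_{L^2}}{(4j)!}<\infty .
$$
Analyticity gives $\|(\mathcal A^*)^jP_t^*\|\le(C_tj)^j$ for $j\geq1$. Hence $P_t^*L^2\subset\mathcal E$ for $t>0$.

**Definition 4.** The generator has *property* (S) if the following holds. Let $r$ be $\delta$-parallel, and let $w$ be an element of $\mathcal E$ or a product of two elements of $\mathcal E$. If
$$
\int\chi(r)\,w\,d\rho=0\qquad\text{for all }\chi\in C_c(-\delta,\delta), \tag{2}
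$$
then $w=0$ on the slab of $r$.

Thus $w$ can have zero integral over each member of a one-parameter family of parallel hypersurfaces only by vanishing on them. The following test is proved in Appendix B.3.

**Proposition 3.** If $\mathcal A$ has property (S), then $(\mathcal A,h)$ is observable for every $h$ satisfying (H1) or (H2).

### 4.3 Genericity

Fix any $(g,\phi,b)$. For $\theta\in C^\infty(\mathbb S)$, let $\mathcal A_\theta$ be the generator in one of two families:

- **(F1)** the data are $(g,\ \phi+\theta,\ b)$;
- **(F2)** the data are $(e^{2\theta}g,\ \phi,\ b)$, and $n\ge2$.

A set is *residual* if it contains a countable intersection of dense open sets. The proof of the main theorem is in Appendix B.4.

**Theorem 1 (Universal observability).** In each family there is a residual set of $\theta\in C^\infty(\mathbb S)$ for which $\mathcal A_\theta$ has property (S). For every such $\theta$, and all $m\geq1$ and $T>0$:

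(i) $(\mathcal A_\theta,h)$ is observable for every smooth nonconstant $h$.

(ii) If $b=0$, then $(\mathcal A_\theta,h)$ is observable for every regular nonconstant $h$.

The idea is to add a very narrow bump to $\theta$. The integral of a smooth function over a level set of $r$ depends smoothly on the level, with uniform bounds over all $\delta$-parallel functions. The bump leaves a trace in this integral that is too sharp to be cancelled by a uniformly smooth term. An element of $\mathcal E$ cannot cancel it either, because elliptic regularity makes its response smoother than the bump.

**Remark 1.** With $\phi=0$ and $b=0$, family (F2) says that Brownian motion for a generic metric in any conformal class is observable through every nonconstant regular sensor. This includes each nonconstant eigenfunction, which sees one mode in the linear theory, and the indicator of any small ball. In the dual language, for continuous scalar $h$, one control input suffices in (1) whatever nonconstant profile $h$ is chosen.

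**Remark 2.** Genericity cannot be omitted. If a nontrivial isometry preserves $\phi$, $b$ and $h$, a point and its image give the same observation law. Every metric on a circle has a reflection symmetry, so the restriction $n\ge2$ in (F2) is also necessary.

## 5. Reversible case: Uniqueness of the realization

In linear systems theory, minimal realizations of the same input-output map differ by a change of basis. The following counterpart is proved in Appendix B.5.

**Theorem 2.** Let $\mathcal A$ be reversible with property (S), and let $h$ be regular and nonconstant. Let $(\mathcal A',h')$ be any observable reversible model with a regular sensor, on a closed connected manifold $\mathbb S'$ of any positive dimension. Suppose that priors $\mu$ and $\mu'$ give the same law of $\{Z_t:0\le t\le T\}$. Then there is an isometry $\Phi:(\mathbb S,g)\to(\mathbb S',g')$ such that
$$
\phi'\circ\Phi-\phi\ \text{ is constant},\qquad h'\circ\Phi=h\ \text{ a.e.},\qquad \Phi_*\mu=\mu' .
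$$

**Remark 3.** No genericity is assumed of the second model or of either sensor. Observability of the second model is needed, since otherwise one could attach an independent unobserved component to the state.

## 6. Conclusion and future directions

For a generic elliptic diffusion on a closed connected manifold, the only smooth sensors that fail to give observability are the constants. In the reversible case the same holds for regular sensors, and each nonconstant one identifies the model among observable reversible models with regular sensors.

Three questions remain. We do not know whether the set of good generators contains a dense open set. Non-smooth sensors are treated only in the reversible case, because the wave argument uses self-adjointness. Arbitrary measurable sensors are not covered, because a set and its complement can both have positive measure in every ball, and their distance functions then carry no information.

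## Appendix A. Waves and equidistant partitions

Besides standard elliptic theory and Riemannian geometry, we use the following results.

**(A1) Wave equation.** Let $b=0$. The operator $\cos(t\sqrt{-\mathcal A})$ enlarges supports by at most $|t|$. If a smooth solution of $\partial_t^2\zeta=\mathcal A\zeta$ vanishes on $(-\tau,\tau)\times E$, with $E$ open and nonempty, then $\zeta(0,x)=0$ whenever $d_E(x)<\tau$ (Tataru, 1995; see also Katchalov et al., 2001).

**(A2) Heat equation.** A smooth solution of $\partial_tu=\mathcal A^*u$ on $(0,\infty)\times\mathbb S$ that vanishes on $(0,\infty)\times E$, with $E$ open and nonempty, vanishes identically (Saut and Scheurer, 1987).

**(A3) Equidistant partitions.** Suppose $\mathbb S$ is partitioned into closed sets, called leaves, such that $d_L$ is constant on each leaf for every leaf $L$. Then for every leaf $L$ there is $R>0$ with this property: each $x$ with $0<d_L(x)<R$ lies on a unit-speed geodesic $\gamma:[0,R]\to\mathbb S$ with $d_L(\gamma(t))=t$.

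This follows from Kapovitch and Lytchak (2022). The space of leaves is an Alexandrov space (Prop. 3.1), and a minimizing geodesic of a fixed length $R$ starts at $L$ in every direction (Theorem 1.3(1)). Geodesics do not branch there, so a shortest path from $L$ to the leaf of $x$ extends to length $R$. Its horizontal lift through $x$ (Lemma 2.8) is $\gamma$.

The following consequence is used twice. Step 1 of its proof is Belishev's inflation argument.

**Lemma 1.** Consider two reversible models with regular sensors, where $h$ is nonconstant. Let $\mathsf Q:L^2(\rho)\to L^2(\rho')$ be bounded, with $\mathsf QP_t=P_t'\mathsf Q$ and $\mathsf Qh_i=h_i'\mathsf Q$ for all $t,i$. Assume that (a) $\mathsf Q$ is unitary, or (b) the two models coincide.

Then there is a family of parallel functions on $\mathbb S$ whose slabs have dense union, and each member $r$ satisfies $\mathsf Qr=r'\mathsf Q$ for some continuous $r'$. In case (b), one can take $r'=r$.

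*Proof.* Recall that an operator intertwining two self-adjoint operators also intertwines their bounded Borel functions.

**Step 1.** For a nonempty open set $E$, put $E^\tau=\{d_E<\tau\}$. We claim that
$$
\overline{\operatorname{span}}\{\cos(t\sqrt{-\mathcal A})f:\ f\in L^2(E),\ |t|<\tau\}=L^2(E^\tau). \tag{3}
$$
Finite speed gives one inclusion. If $v$ is orthogonal to the left side, then $\cos(t\sqrt{-\mathcal A})v$ vanishes on $(-\tau,\tau)\times E$. Mollifying in time gives smooth solutions. Applying (A1) and passing to the limit gives $v=0$ on $E^\tau$, which proves (3).

Suppose $\mathsf Q1_E=1_{E'}\mathsf Q$ for nonempty open sets $E,E'$. By (3), $\mathsf Q$ maps $L^2(E^\tau)$ into $L^2((E')^\tau)$, and $\mathsf Q^*$ maps the second space into the first. Hence $\mathsf Q1_{E^\tau}=1_{(E')^\tau}\mathsf Q$. Since $d_E=\int_0^\infty(1-1_{E^\tau})\,d\tau$,
$$
\mathsf Q\,d_E=d_{E'}\,\mathsf Q. \tag{4}
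$$

**Step 2.** Let $\mathcal B$ consist of the $f\in C(\mathbb S)$ with $\mathsf Qf=f'\mathsf Q$ for some continuous $f'$. In case (b), require $f'=f$. This is a closed unital subalgebra; in case (a), closedness holds because $\|f\|_\infty=\|f'\|_\infty$. Define the leaves to be the classes of points not separated by $\mathcal B$.

Fix a leaf $L$ and a dense sequence $(f_j)$ in the unit ball of $\mathcal B$. The function $f=\sum_j2^{-j}(f_j-f_j|_L)^2$ belongs to $\mathcal B$ and has zero set $L$. By (4), $d_{\{f<1/k\}}\in\mathcal B$ for every $k$. These functions converge uniformly to $d_L$. Thus $d_L\in\mathcal B$, and (A3) applies.

**Step 3.** Choose $i$ and $c$ so that $\{h_i>c\}$ and $\{h_i<c\}$ both have positive measure. By regularity, each differs from its interior by a null set, and the same holds for $h_i'$. Apply (4) to the interiors $E$ of $\{h_i>c\}$ and $E'$ of $\{h_i'>c\}$. This gives a nonconstant element $d_E$ of $\mathcal B$, so there are at least two leaves.

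Let $L$ be a leaf, with $R$ as in (A3). For $0<c<R$, the function $d_L-c\in\mathcal B$ is $\delta$-parallel when $2\delta\le\min(c,R-c)$. The resulting slabs cover $\{0<d_L<R\}$. This set accumulates at every $x\in L$: along a shortest path from $x$ to another leaf, the distance to that leaf strictly decreases, so the path leaves $L$ immediately. ∎

## Appendix B. Proofs of the results

### B.1 Proof of Proposition 1

(i) Let $I_1<\dots<I_k$ be disjoint intervals in $(0,T]$. The noise increments are centered, mutually independent, and independent of $X$. By the Markov property,
$$
\mathsf E^\mu\prod_{j=1}^k\int_{I_j}dZ^{i_j}=\int_{I_1\times\dots\times I_k}\mu\big(P_{t_1}h_{i_1}P_{t_2-t_1}\cdots h_{i_k}1\big)\,dt .
$$
The function $\mu(\omega)$ is real analytic in $(s_1,\dots,s_k)\in(0,\infty)^k$. Hence the observation law determines it for all positive times.

Conversely, the numbers $\mu(\omega)$ determine all joint moments of the bounded process $\int_0^th(X_s)\,ds$. They therefore determine its law and the law of $Z$.

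(ii) Suppose $\mathcal C=L^2$ and two priors $\mu,\nu$ give the same law. For $t>0$, the measure $(\mu-\nu)P_t$ has a smooth density, which by (i) is orthogonal to all words. So it is zero, and letting $t\downarrow0$ gives $\mu=\nu$.

Conversely, let $0\ne u\perp\mathcal C$. For small $t>0$, the function $P_t^*u$ is smooth, nonzero and orthogonal to $\mathcal C$. For small $\varepsilon>0$, the priors proportional to $\rho$ and $(1+\varepsilon P_t^*u)\rho$ are distinct and agree on all words. ∎

### B.2 Proof of Proposition 2

**Case (H2).** The space $\mathcal C$ is invariant under the self-adjoint operators $P_t$ and $h_i$, so its orthogonal projection commutes with them. Lemma 1(b) gives a parallel function $r$, with nonempty slab, that commutes with this projection. Hence $\chi(r)=\chi(r)1\in\mathcal C$.

**Case (H1).** Let $\mathcal B^\infty$ be the algebra of smooth $f$ with $f\mathcal C\subset\mathcal C$. It contains $1$ and the $h_i$. The space $\mathcal C\cap C^\infty$ is dense in $\mathcal C$ and invariant under $\mathcal A$ and $\mathcal B^\infty$. We use the identity
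$$
[[\mathcal A,f_1],f_2]=2\langle\nabla f_1,\nabla f_2\rangle ,
$$
familiar from estimation algebras (see Kang et al., 2024). It shows that $\mathcal B^\infty$ is closed under inner products of gradients.

Consider the classes of points not separated by $\mathcal B^\infty$. By the Stone–Weierstrass theorem, every continuous function that is constant on the classes lies in $\mathcal C$.

Let $k\ge1$ be the maximum over $x$ of $\dim\{df(x):f\in\mathcal B^\infty\}$. Choose $F=(F_1,\dots,F_k)$ with entries in $\mathcal B^\infty$ such that
$$
\Omega=\{\det(\langle\nabla F_i,\nabla F_j\rangle)>0\}
$$
is nonempty. The determinant belongs to $\mathcal B^\infty$, so $\Omega$ is a union of classes. By maximality of $k$, every $f\in\mathcal B^\infty$ is constant on each connected component of each fiber of the submersion $F|_\Omega$. A class in $\Omega$ is compact, so it is a finite union of such components.

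Choose a class $L\subset\Omega$ with the fewest components, and call them $L_1,\dots,L_l$. We may assume $F(L)=0$. For a small ball $\mathbb D\subset\mathbb R^k$ about $0$, the $L_i$ have disjoint neighborhoods $L_i\times\mathbb D$ in $\Omega$ on which $F$ is the projection. Let $O$ be their union.

After shrinking $\mathbb D$, every class that meets $O$ is contained in $O$. Indeed, if $x_j$ approaches $L$ and $y_j$ is equivalent to $x_j$, then all limit points of $(y_j)$ lie in $L$, and $F(y_j)=F(x_j)$. A class in $O$ is therefore a union of some of the sets $L_i\times\{z\}$ for one $z$. By minimality of $l$, it contains all of them. So the classes in $O$ are exactly the fibers of $F|_O$.

It follows that $\langle\nabla F_i,\nabla F_j\rangle$ is a smooth function of $F$ on $O$. The inverse of this matrix defines a metric on $\mathbb D$ for which $F:O\to\mathbb D$ is a proper Riemannian submersion. By horizontal lifting, $d_L=d_{\mathbb D}(F,0)$ near $L$. Thus $\min(d_L,R)$ is constant on all classes when $R$ is small.

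Take $R$ also smaller than the normal injectivity radius of the compact submanifold $L$. Then $r=\min(d_L,R)-R/2$ is $(R/4)$-parallel and has the required properties. ∎

### B.3 Proof of Proposition 3

Let $u\perp\mathcal C$, and take $r$ from Proposition 2. For every $t>0$, the function $w=P_t^*u$ lies in $\mathcal E$ and is orthogonal to $\mathcal C$, so it satisfies (2). By (S), it vanishes on the slab of $r$. By (A2), $P_t^*u=0$ for all $t>0$. Hence $u=0$, and Proposition 1 applies. ∎

### B.4 Proof of Theorem 1

By Proposition 3, it suffices to show that (S) holds on a residual set.

**Step 1: Countably many closed bad sets.** Let $p$ range over a countable dense subset of $\mathbb S$ and $\ell$ over the positive integers. Put $\delta=1/\ell$. Let $B_{p,\ell}$ be the set of $\theta$ for which, with all objects defined by $\mathcal A_\theta$, there exist:

- a $\delta$-parallel function $r$ with $r(p)=0$;
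- a function $u$ with $\|u\|_{\mathcal E}\le1$;
- a function $v$ with $\|v\|_{\mathcal E}\le1$ or $v\equiv1$;

such that $w=uv$ satisfies (2) and $w(p)\ge1/\ell$.

If (S) fails for $\theta$, then $\theta$ lies in some $B_{p,\ell}$. To see this, choose $p$ in the slab with $w(p)\ne0$, replace $r$ by $r-r(p)$, rescale the factors of $w$, and take $\ell$ large.

Each $B_{p,\ell}$ is closed. Let $\theta_i\to\theta$ in $C^\infty$, with witnesses $(r_i,u_i,v_i)$. Elliptic estimates bound $u_i$ and $v_i$ in every Sobolev space. Along a subsequence they converge in $C^\infty$, and $r_i$ converges uniformly. The geodesics in Definition 3 subconverge as well. All the defining conditions pass to the limit.

It remains to show that $B_{p,\ell}$ has empty interior. Any given $\theta$ can be absorbed into $(g,\phi,b)$, so we perturb $\theta=0$. Fix a smooth $\beta_0\geq0$ supported in $(-1,1)$ with $\beta_0(0)=1$, and an integer $a\ge n+4$. Set
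$$
\beta(x)=\varepsilon^a\beta_0\big(d(x,p)^2/\varepsilon^2\big),\qquad \kappa=\int\beta\,d\rho\asymp\varepsilon^{a+n}.
$$
Then $\beta\to0$ in $C^{a-1}$ as $\varepsilon\downarrow0$. Every neighborhood of $0$ in $C^\infty$ contains $\beta$ for a suitable $a$ and all small $\varepsilon$. So it suffices to prove, for each such $a$, that $\beta\notin B_{p,\ell}$ when $\varepsilon$ is small.

Suppose instead that witnesses $(r,u,v)$ exist along a sequence $\varepsilon\downarrow0$. Write $g_\varepsilon,\rho_\varepsilon,\mathcal A_\varepsilon$ for the perturbed objects. Unmarked objects are unperturbed. Put
$$
N=a+n+1,\qquad q=n+1,\qquad q'=q/(q-1).
$$
All constants below are independent of $\varepsilon$ and of the witnesses.

**Step 2: Splitting $w$.** We show that
$$
w=w^\sharp+w^\flat,\qquad \|w\|_{C^1}+\|w^\sharp\|_{C^N}\le C,\qquad\|w^\flat\|_{L^{q'}}\le C\kappa. \tag{5}
$$
Let $(\alpha,\alpha')=(1,1)$ in (F1) and $(n,n-2)$ in (F2). Then $\rho_\varepsilon=e^{\alpha\beta}\rho$ and
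$$
\mathcal A_\varepsilon^*f=e^{-\alpha\beta}\operatorname{div}_\rho\big(e^{\alpha'\beta}\nabla f-e^{\alpha\beta}fb\big).
$$
Consequently,
$$
(\mathcal A_\varepsilon^*-\mathcal A^*)f=-(e^{\alpha\beta}-1)\mathcal A_\varepsilon^*f+\operatorname{div}_\rho\big((e^{\alpha'\beta}-1)\nabla f-(e^{\alpha\beta}-1)fb\big). \tag{6}
$$

Put $u_j=(1-\mathcal A_\varepsilon^*)^ju$. Each $u_j$ is bounded in $L^2$, since $\|u\|_{\mathcal E}\le1$. The coefficients of $\mathcal A_\varepsilon^*$ converge in $C^{n+2}$, so the elliptic estimates are uniform up to $H^{n+4}$. Sobolev embedding gives $\|u_j\|_{C^2}\le C_j$.

Let $e_j=(\mathcal A_\varepsilon^*-\mathcal A^*)u_j$. By (6) and integration by parts,
$$
\Big|\int e_jf\,d\rho\Big|\le C_j\kappa\,\|f\|_{C^1}.
$$
The resolvent $(1-\mathcal A)^{-1}$ maps $L^q$ boundedly into $W^{2,q}\subset C^1$. By duality, $\mathsf G=(1-\mathcal A^*)^{-1}$ is bounded on $L^{q'}$ and satisfies $\|\mathsf Ge_j\|_{L^{q'}}\le C_j\kappa$. Iterating $(1-\mathcal A^*)u_j=u_{j+1}+e_j$ gives
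$$
u=\mathsf G^Ku_K+\sum_{j<K}\mathsf G^{j+1}e_j=:u^\sharp+u^\flat .
$$
Fix $K$ with $2K>N+n/2$. Then $\|u^\sharp\|_{C^N}\le C$ and $\|u^\flat\|_{L^{q'}}\le C\kappa$.

Split $v$ in the same way, taking $v^\sharp=1$ and $v^\flat=0$ if $v\equiv1$. Then (5) holds with $w^\sharp=u^\sharp v^\sharp$ and $w^\flat=u^\flat v+u^\sharp v^\flat$.

**Step 3: Uniform normal coordinates.** The metrics $g_\varepsilon$ converge in $C^2$, so their curvatures are uniformly bounded and their injectivity radii have a positive lower bound. Fix $\eta\le\delta$ below half of that bound.

Let $x=\gamma(t)$ be a point of the slab, with $\gamma$ as in Definition 3. The Lipschitz property gives
$$
r(x)+\eta-d_{g_\varepsilon}(\cdot,\gamma(t+\eta))\ \le\ r\ \le\ r(x)-\eta+d_{g_\varepsilon}(\cdot,\gamma(t-\eta)),
$$
with equality at $x$. Both barriers have uniformly bounded Hessians near $x$. Thus $r$ is semiconcave and semiconvex on the slab, with uniform constants. It is therefore $C^{1,1}$ there, with uniformly bounded Hessian (Cannarsa and Sinestrari, 2004, Ch. 3). Its $g_\varepsilon$-gradient has unit length.

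For small $\varepsilon$, the support of $\beta$ lies in
$$
S_\varepsilon:=\{|r|<2\varepsilon\}.
$$
So $\Sigma=\{r=-2\varepsilon\}$ is a nonempty compact $C^{1,1}$ hypersurface near which $g_\varepsilon=g$. If $n=1$, it is a finite set with counting measure. Let $\sigma$ be the signed $g$-distance from $\Sigma$, with the sign of $r+2\varepsilon$. Using the *unperturbed* metric, define
$$
\Psi(t,y)=\exp_y(t\nabla r(y)),\qquad y\in\Sigma .
$$

There is a uniform $\delta_1\in(0,\delta/10)$ such that $\Psi$ is a Lipschitz bijection from $(-\delta_1,\delta_1)\times\Sigma$ onto $\{|\sigma|<\delta_1\}$, with $\sigma(\Psi(t,y))=t$. Indeed, for $z=\Psi(t,y)$ and small $\delta_1$, the function $\frac12d(z,\cdot)^2+tr$ is strictly convex on $B(z,2\delta_1)$ and is critical at $y$. Hence $y$ is the unique point of $\Sigma$ nearest to $z$. Surjectivity holds because shortest paths to $\Sigma$ meet it normally.

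For almost every $y$, the Jacobian $J(t,y)$ of $\Psi$ is a determinant of Jacobi fields of the fixed smooth metric $g$. Their initial values are orthonormal, and their initial derivatives are bounded by the Hessian of $r$. Hence $J(0,y)=1$, and every $t$-derivative of $J$ is uniformly bounded. No derivative of $J$ in $y$ will be needed.

Shrink $\delta_1$ so that $\frac12\le J\le2$. The area formula then bounds the area of $\Sigma$ uniformly, and gives $\rho\{|\sigma|<t\}\le Ct$ for $0<t<\delta_1$.

**Step 4: A finite difference is small.** For $f\in L^1$ and $|t|<\delta_1$, define
$$
I_f(t)=\int_0^t\!\!\int_\Sigma(fe^\phi)(\Psi(\tau,y))\,J(\tau,y)\,dy\,d\tau,\qquad
\mathsf Df=\sum_{j=0}^N(-1)^j\binom NjI_f\big(4\varepsilon(1-j)\big).
$$
By (5) and Step 3, the $N$-th derivative of $I_{w^\sharp}$ is uniformly bounded. So $|\mathsf Dw^\sharp|\le C\varepsilon^N\le C\varepsilon\kappa$. Hölder's inequality gives
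$$
|\mathsf Dw^\flat|\le C\int_{\{|\sigma|<4N\varepsilon\}}|w^\flat|\,d\rho\le C\varepsilon^{1/q}\kappa .
$$
Therefore
$$
\mathsf Dw=o(\kappa). \tag{7}
$$

**Step 5: The same difference detects the bump.** On the slab, $r+2\varepsilon$ is the signed $g_\varepsilon$-distance from $\Sigma$. Outside the slab that distance is at least $\delta-2\varepsilon$ in absolute value.

On $\{r\le-2\varepsilon\}$ we have $g_\varepsilon=g$ and $\rho_\varepsilon=\rho$. Shortest paths from this set to $\Sigma$ stay in it, so the two distances agree there. Hence (2) gives $I_w(t)=0$ for $-\delta_1<t\le0$. Only the term $j=0$ of $\mathsf Dw$ survives:
$$
\mathsf Dw=\int_{S_0}w\,d\rho,\qquad S_0:=\{0<\sigma<4\varepsilon\}.
$$
Since $g_\varepsilon\ge g$, we have $S_\varepsilon\subset S_0$. By (2), $\int_{S_\varepsilon}w\,d\rho_\varepsilon=0$. Thus
$$
\mathsf Dw=\int_{S_0\setminus S_\varepsilon}w\,d\rho-\int(e^{\alpha\beta}-1)\,w\,d\rho . \tag{8}
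$$
By (5), $w=w(p)+O(\varepsilon)$ on $B(p,5\varepsilon)$. Since $w(p)\geq1/\ell$, the last integral equals $(\alpha+o(1))\,w(p)\kappa$.

In (F1), $S_0=S_\varepsilon$ and $\alpha=1$. So $\mathsf Dw=-(1+o(1))\,w(p)\kappa$, which contradicts (7).

In (F2), the extra length of the normal ray from $y$ is
$$
\lambda(y)=\int_0^{4\varepsilon}(e^\beta-1)(\Psi(\tau,y))\,d\tau .
$$
If $x=\Psi(t,y)\in S_0\setminus S_\varepsilon$, then
$$
4\varepsilon\le r(x)-r(y)\le t+\lambda(y).
$$
So $t\in[4\varepsilon-\lambda(y),4\varepsilon)$. In particular $\lambda(y)>0$, so this ray meets the support of $\beta$ and stays in $B(p,5\varepsilon)$. On such rays $e^\phi J=e^{\phi(p)}(1+O(\varepsilon))$. Since $S_0$ contains the support of $\beta$,
$$
\rho(S_0\setminus S_\varepsilon)\le(1+o(1))\,e^{\phi(p)}\int_\Sigma\lambda(y)\,dy=(1+o(1))\,\kappa .
$$
Now (8), with $\alpha=n$, gives
$$
\mathsf Dw\le-(n-1-o(1))\,w(p)\,\kappa .
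$$
As $n\ge2$, this again contradicts (7).

Every $B_{p,\ell}$ is therefore closed and nowhere dense, and (S) holds outside their union. ∎

### B.5 Proof of Theorem 2

**Step 1: A unitary intertwiner.** Add constants to the potentials so that $\rho$ and $\rho'$ are probability measures. This does not affect (S). By Proposition 1, $\mu(P_t\omega)=\mu'(P_t'\omega')$ for all words and all $t>0$. Letting $t\to\infty$ gives $\rho(\omega)=\rho'(\omega')$.

For $\omega_1=P_{s_1}h_{i_1}\cdots P_{s_k}h_{i_k}1$, reversibility gives
$$
\langle\omega_1,\omega_2\rangle=\rho\big(P_1h_{i_k}P_{s_k}\cdots h_{i_1}P_{s_1}\omega_2\big),
$$
which is the integral of a word. Hence $\omega\mapsto\omega'$ preserves inner products.

Both models are observable, the first by Proposition 3. So this map extends to a unitary $\mathsf Q:L^2(\rho)\to L^2(\rho')$ with $\mathsf Q1=1$. It intertwines the operators $P_t$ and $P_th_i$, and therefore also the $h_i$. In particular, it identifies the Sobolev spaces, the smooth functions, and the classes $\mathcal E$ and $\mathcal E'$. The generators are isospectral, so Weyl's law gives $\dim\mathbb S'=n$.

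**Step 2: Disjoint supports are preserved.** Let $f_1,f_2\in\mathcal E'$ have disjoint supports, and put $w=(\mathsf Q^*f_1)(\mathsf Q^*f_2)$. For each parallel function $r$ from Lemma 1(a),
$$
\int\chi(r)\,w\,d\rho=\int\chi(r')f_1f_2\,d\rho'=0 .
$$
By (S), $w$ vanishes on all the slabs. Their union is dense, so $w\equiv0$.

The same conclusion holds for all smooth $f_1,f_2$ with disjoint supports. Choose an even Gevrey bump $\psi$, supported in $[-1,1]$ and of integral one, with $|\hat\psi(z)|\le Ce^{-c|z|^{2/3}}$. Put
$$
f_i^\varepsilon=\int\psi(t)\cos\big(\varepsilon t\sqrt{-\mathcal A'}\big)f_i\,dt .
$$
The spectral theorem gives $\|(\mathcal A')^jf_i^\varepsilon\|\le C_\varepsilon^{j+1}(3j)!$, so $f_i^\varepsilon\in\mathcal E'$. By (A1), the supports remain disjoint for small $\varepsilon$. Finally, $f_i^\varepsilon\to f_i$ in $C^\infty$.

**Step 3: The intertwiner is a change of variables.** For $x\in\mathbb S$, define a distribution on $\mathbb S'$ by $\xi_x(f)=(\mathsf Q^*f)(x)$. It satisfies $\xi_x(1)=1$. By Step 2, $\xi_x(f_1)\xi_x(f_2)=0$ whenever the supports are disjoint. Hence $\xi_x$ is supported at a single point $\Phi(x)$, and is a finite combination of derivatives of the Dirac mass there.

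By Sobolev embedding, $\xi_x\in H^{-s}(\mathbb S')$ for every $s>n/2$. A combination of positive order lies in $H^{-s}$ only if $s>n/2+1$. So $\xi_x$ is the Dirac mass, that is,
$$
\mathsf Q^*f=f\circ\Phi .
$$
Composition with $\Phi$ is thus an algebra isomorphism $C^\infty(\mathbb S')\to C^\infty(\mathbb S)$, and $\Phi$ is a diffeomorphism.

Since $\Phi$ intertwines the generators, comparing principal symbols shows that it is an isometry. Unitarity and $\mathsf Q1=1$ give $\Phi_*\rho=\rho'$, so the normalized potentials correspond. Also $h_i=\mathsf Q^*h_i'=h_i'\circ\Phi$ almost everywhere. Finally, $\Phi_*\mu$ and $\mu'$ give the same observation law in the second model. That model is observable, so $\Phi_*\mu=\mu'$. ∎
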